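\documentclass[letterpaper,conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\code}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ff}{\mathbb{F}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mat}{\mathrm{Mat}}
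\newcommand{\SL}{\mathrm{SL}}
\newcommand{\ord}{\operatorname{ord}}

\begin{document}

\title{High-Rate LDPC Codes Meeting the Eigenvalue Bound on the Minimum Pseudodistance for PSK Modulation of Prime-Power Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct asymptotically good low-density parity-check (LDPC) codes that meet the eigenvalue bound on the minimum pseudodistance. Let $q$ be a power of a prime $p$, and let $R<1$. For every sufficiently large $d$ of the form $p^{2j}$, we give infinitely many regular parity-check matrices over $\zz_q$ with row weight $d$, fixed column weight and code rate at least $R$. With $q$-ary phase-shift keying (PSK) over the additive white Gaussian noise (AWGN) channel, the squared minimum pseudodistance and the squared minimum Euclidean distance both equal $4\sin^2(\pi/q)\,n/d$, where $n$ is the length. For $q=2,3$ this is the value of the known eigenvalue bounds. For larger $q$ it is the value of a sharper form of the bound for matrices with entries $0,\pm1$. A linear-programming receiver therefore has the same guaranteed decoding radius as a maximum-likelihood receiver. The matrices have many redundant rows, and the constants involved are very large.
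\end{abstract}

\section{Introduction}
\subsection{Background}

The guaranteed decoding radius of a maximum-likelihood (ML) receiver is half the minimum Euclidean distance of the code. For a linear-programming (LP) receiver~\cite{FWK},~\cite{FSBG} it is half the minimum \emph{pseudodistance}~\cite{FKKR},~\cite{KSR}, which depends on the parity-check matrix and can be much smaller. For regular binary matrices with column weight $c$ and row weight $d$, where $3\le c<d$, the squared minimum pseudodistance is sublinear in the length $n$~\cite{VK-cover}. As a result, the error probability of the unmodified LP receiver on the AWGN channel does not decay exponentially in $n$~\cite{FKV}.

A basic lower bound comes from the two largest eigenvalues $\lambda_1,\lambda_2$ of the real Gram matrix of the column supports. Tanner~\cite{Tanner} showed that the minimum Hamming distance is at least
\begin{equation}
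W = n\cdot\frac{2c-\lambda_2}{\lambda_1-\lambda_2}\;.
\label{eq:W}
\end{equation}
Vontobel and Koetter~\cite{VK-lower} proved the same for the minimum AWGN pseudoweight. Skachek and Flanagan~\cite{SF} carried the bound over to $q$-ary PSK.

The factor $n$ in~(\ref{eq:W}) raises the question of whether the bound can be linear for long LDPC codes of high rate. The bound is tight for codes from projective planes of order $2^j$~\cite{SV}, but their distance and their degrees grow like $\sqrt n$. Short cyclic codes for which it is tight were studied in~\cite{ZSF}. In work on Cayley complexes, Mao~\cite{Mao} recently obtained binary matrices with $d=3$ and $\lambda_2/c$ arbitrarily close to one. There the column weight grows with $n$, and the guaranteed dimension is $n^\gamma$ with $\gamma<1$.

For fixed degrees, one has $\lambda_2\ge(\sqrt{c-1}+\sqrt{d-1})^2-o(1)$ as $n\to\infty$~\cite{FengLi}. Hence $W$ is negative for all long codes with $3\le c\le d$. We thus need a sparse matrix with more rows than columns, whose support expands very strongly, and whose rank modulo $p$ is nevertheless small.

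In this work, we construct such matrices over $\zz_q$ for every prime power $q$. For each large $d=p^{2j}$ they have $W=n/d$ and rate at least $1-d^{-\alpha}$, where $\alpha>0$ depends only on $q$. No regular matrix of row weight $d$ has $W>1+(n-1)/(d-1)$, so the value of $W$ is nearly the largest possible. Moreover, the minimum pseudodistance equals the minimum Euclidean distance (Theorem~\ref{thm:main}). The result is asymptotic: $c$ and $d$ are far too large for practical use, and $\alpha$ is very small.

The main difficulty is the rate, about which counting constraints says nothing. Tanner codes that exceed the counting bound appear in~\cite{DLZ},~\cite{KT},~\cite{Li}, with two or three local codes per symbol. Here each symbol lies on many more lines than a line has points. We first show that many functions have degree $O(\sqrt d)$ on all of these lines at once. The lines are modelled on Moret-Bailly's families of supersingular abelian surfaces~\cite{MB}, in the setting of Anderson's $t$-modules~\cite{Anderson}. The functions come from the Cartier operator, in the spirit of Keeler's proof of global generation~\cite{Keeler}. Our argument is elementary and uses no results from these three papers. We then raise the rate with the digit argument of Guo, Kopparty and Sudan~\cite{GKS}. The eigenvalue estimate adapts the method of relative property~(T) and bounded generation used by Shalom~\cite{Shalom} and Kassabov~\cite{Kassabov}.

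\subsection{Basic Definitions}

Let $\cH$ be an $m\times n$ matrix over $\zz_q$, with column index set $\cI$ and row index set $\cJ$. Write $\cI_j$ for the support of row $j$. The code $\code$ is the kernel of $\cH$, and its \emph{rate} is $n^{-1}\log_q|\code|$. The symbol $k$ is transmitted as $\omega^k$, where $\omega=\exp(2\pi\imath/q)$. The minimum Euclidean distance between modulated codewords is denoted by $d_E$.

\begin{definition}
A \emph{pseudocodeword} is a family $f=(f_i)_{i\in\cI}$ of probability distributions on $\zz_q$ such that, for each $j\in\cJ$, the $f_i$ with $i\in\cI_j$ are the marginals of a distribution on the solutions of check $j$. It is \emph{nonzero} if $f_i(0)<1$ for some $i$.
\end{definition}

These are the feasible points of the LP receiver, and they include all normalized graph-cover pseudocodewords~\cite{FSBG}. Put $b_i=1-\sum_k f_i(k)\omega^k$. The squared pseudodistance of a nonzero $f$ is (\cite{KSR},~\cite{SF})
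\[
d_q^2(f)=\frac{S^2}{V}\;,\quad S=2\sum_{i\in\cI}\operatorname{Re}b_i\;,\quad V=\sum_{i\in\cI}|b_i|^2\;.
\]
Let $d_{\min,q}$ be the minimum of $d_q(f)$. For a codeword we have $S=V$, and $d_q$ is its Euclidean distance from the zero codeword. Hence $d_{\min,q}\le d_E$.

The matrix $\cH$ is \emph{$(c,d)$-regular} if each column has $c$ nonzero entries and each row has $d$. Let $\cH_s$ be the real $0/1$ matrix with the same support, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\cL=\cH_s^T\cH_s$. Then $\lambda_1=cd$, and this eigenvalue is simple exactly when the Tanner graph is connected. In that case we call $\cH$ \emph{connected} and define $W(\cH)$ by~(\ref{eq:W}).

\section{Eigenvalue Bound for Signed Matrices}

For matrices whose nonzero entries are units, it is shown in~\cite{SF} that $d^2_{\min,q}\ge4\sin^4(\pi/q)\,W(\cH)$, and that $d^2_{\min,3}\ge3W(\cH)$. We use the following variant, which agrees with these bounds for $q=2,3$.

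\begin{lemma}
\label{lem:bound}
If $\cH$ is connected and $(c,d)$-regular, with entries $0,\pm1$, then
\[
d^2_{\min,q}\ge4\sin^2(\pi/q)\cdot W(\cH)\;.
\]
\end{lemma}

\begin{IEEEproof}
Let $f$ be a nonzero pseudocodeword, and put $x_i=\sum_kf_i(k)|1-\omega^k|$. The function $k\mapsto|1-\omega^k|$ is even and subadditive. In a solution of a check, each symbol is a signed sum of the others. Taking expectations gives
\begin{equation}
x_\ell\le\sum_{i\in\cI_j\setminus\{\ell\}}x_i\qquad(j\in\cJ,\ \ell\in\cI_j)\;.
\label{eq:cone}
\end{equation}
As in~\cite{VK-lower}, this implies $(\sum_{i\in\cI_j}x_i)^2\ge2\sum_{i\in\cI_j}x_i^2$. Summing over $j$,
\[
2c\|x\|^2\le x^T\cL x\le\frac{\lambda_1-\lambda_2}{n}\Big(\sum_ix_i\Big)^2+\lambda_2\|x\|^2\;,
\]
so that $(\sum_ix_i)^2\ge W(\cH)\|x\|^2$. Finally, $V\le\|x\|^2$ and
\[
S=\sum_{i,k}f_i(k)|1-\omega^k|^2\ge2\sin(\pi/q)\sum_ix_i\;.
\]
The claim follows.
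\end{IEEEproof}

\begin{lemma}
\label{lem:ceiling}
If $\cH$ is connected and $(c,d)$-regular with $d\ge3$, then $W(\cH)\le1+(n-1)/(d-1)$.
\end{lemma}

\begin{IEEEproof}
The trace of $\cL$ is $nc$, so $\lambda_2\ge c(n-d)/(n-1)$. The expression~(\ref{eq:W}) decreases with $\lambda_2$, and substitution gives the claim.
\end{IEEEproof}

\section{Construction of the Parity Checks}
\label{sec:construction}

From now on $q$ is a power of the prime $p$. Let $r\ge q$ be a power of $p$, let $d=r^2$, and let $N$ be a positive even integer. Put $\ff=\ff_d$ and $\ee=\ff_{d^N}$, and let $K$ be an algebraic closure of $\ee$. For a matrix $X$, we write $X^{(e)}$ for its entrywise $e$-th power.

Let $\cD=\ff\{\tau\}$ be the ring of polynomials in $\tau$ with the rule $\tau x=x^r\tau$ for $x\in\ff$. Since $x^r=x^{1/r}$ on $\ff$, the ring $\cD$ acts on $\ee$ and on $\ff$, with $\tau$ acting as $x\mapsto x^{1/r}$.

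We divide $15\times15$ matrices into blocks of size $5\times5$. Put $\cS=\Mat_5(\cD)$. For distinct $i,j\in\{1,2,3\}$ and $X\in\cS$, the \emph{block-elementary} matrix $e_{ij}(X)$ is the identity with $X$ inserted in block $(i,j)$. Let $\Lambda$ be the group generated by these matrices. An ordinary elementary matrix is either block-elementary or a commutator of two block-elementary matrices. Hence $\Lambda$ contains $\Gamma=\SL_{15}(\ff)$.

For a $15\times30$ matrix $u$, put
\[
\Delta(u)=\det\begin{pmatrix}u\\u^{(r)}\end{pmatrix}\;.
\]
Let $\cU$ be the set of such matrices over $\ff$ with $\Delta(u)\ne0$. Write $u=u_1+\gamma u_2$, where $\gamma\in\ff\setminus\ff_r$ and $u_1,u_2$ are over $\ff_r$. Row operations then show that $u\in\cU$ exactly when its columns form an $\ff_r$-basis of $\ff^{15}$. Thus
\begin{equation}
|\cU|=|\mathrm{GL}_{30}(\ff_r)|\ge d^{450}/4\;.
\label{eq:U}
\end{equation}
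The set of \emph{points} is $\cX=\cU\times\ee^{15}$. A matrix over $\cD$ acts on $z=(u,v)$ by acting on $v$ and on each column of $u$. In particular, $\Lambda$ permutes $\cX$.

Let $E=e_{12}(I)-I$, and define
\[
\cN=\{\,gE\tau g^{-1}\;:\;g\in\Gamma\,\}\;.
\]
Each $\nu\in\cN$ has the form $M\tau$ with $M=gE(g^{(r)})^{-1}\neq0$. Since $E^2=0$,
\begin{equation}
MM^{(r)}=M^{(r)}M=0\;,\qquad\nu^2=0\;.
\label{eq:nil}
\end{equation}
For $X\in\mathrm{GL}_5(\ff)$ and $g=\mathrm{diag}(X,I,X^{-1})\in\Gamma$, we have
\begin{equation}
g\,e_{12}(\tau I)\,g^{-1}=e_{12}(X\tau)\;.
\label{eq:conj}
\end{equation}
Taking $X$ scalar shows that $\cN$ is closed under left multiplication by $\ff^*$.

Let $\cQ$ be the set of polynomials in $\ff[s]$ of degree exactly two that are not of the form $a(s-s_0)^2$ with $a,s_0\in\ff$.

\begin{definition}
For $z\in\cX$, $\nu\in\cN$ and $h\in\cQ$, the set $\{z+s\nu z:s\in\ff\}\subseteq\cX$ is a \emph{line}, and the set
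\[
\{\,(z+s\nu z,\;h(s))\;:\;s\in\ff\,\}\subseteq\cX\times\ff
\]
is a \emph{check}.
\end{definition}

Since $I+s\nu\in\Lambda$, every line lies in one orbit of $\Lambda$. For an orbit $\cP$, let $\cH_\cP$ be the $0/1$ matrix whose columns are indexed by $\cP\times\ff$ and whose rows are the distinct checks contained in this set. Define operators on functions on $\cP$ and on $\ff$, respectively, by
\begin{align*}
(Tf)(z)&=\frac1{|\cN|}\sum_{\nu\in\cN}f(z+\nu z)\;,\\
(T'f)(x)&=\frac1{(d-1)^2}\sum_{h\in\cQ,\;h(0)=x}f(h(1))\;.
\end{align*}
The operator $T$ is symmetric, because $(I+\nu)^{-1}=I-\nu$.

\begin{lemma}
\label{lem:quad}
The operator $T'$ is symmetric and stochastic. Its second largest eigenvalue is $(d-1)^{-2}$.
\end{lemma}

\begin{IEEEproof}
Let $A=(d-1)^2T'$. The substitution $s\mapsto1-s$ shows that $A$ is symmetric. There are $d-1$ polynomials of degree exactly two with $h(0)=x$ and $h(1)=x'$. Removing those of the form $a(s-s_0)^2$ gives, for $x,x'\ne0$,
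\begin{align*}
A_{0,0}&=d-1\;,\qquad A_{0,x'}=A_{x,0}=d-2\;,\\
A_{x,x'}&=d-1-|\{t\in\ff\setminus\{0,-1\}:t^2=x'/x\}|\;,
\end{align*}
where $t=(1-s_0)/s_0$. Every row sum is $(d-1)^2$.

Let $\delta_0$ be the indicator of $0$. Then $A\delta_0=\delta_0+(d-2)\mathbf 1$, so $A$ has eigenvalues $(d-1)^2$ and $1$ on the span of $\mathbf 1$ and $\delta_0$. Each of the $d-2$ nontrivial characters $\chi$ of $\ff^*$, extended by $\chi(0)=0$, is an eigenvector with eigenvalue $1-\sum_{t\ne0}\chi(t^2)\in\{1,2-d\}$.
\end{IEEEproof}

\begin{lemma}
\label{lem:gram}
The matrix $\cH_\cP$ is $(c,d)$-regular with $c=(d-1)|\cN|$, and
\[
\cL=cI+c(d-1)\;T\otimes T'\;.
\]
\end{lemma}

\begin{IEEEproof}
Let $z=(u,v)$. The columns of $u$ span $\ff^{15}$ over $\ff_r$, so $\nu u$ is nonzero and determines $\nu$. In particular, each check has $d$ elements.

Take a check given by $(z,\nu,h)$, and its two elements with parameters $s_0\ne s_1$. By~(\ref{eq:nil}), the triple
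\[
\big(z+s_0\nu z,\;(s_1-s_0)\nu,\;h(s_0+(s_1-s_0)s)\big)
\]
gives the same check, with these elements at parameters $0$ and $1$. No other triple does so: the two elements determine the first two components, and the check then determines the polynomial. Thus triples correspond bijectively to checks with an ordered pair of distinct elements.

It follows that the off-diagonal part of $\cL$ is $|\cN|(d-1)^2\,T\otimes T'$. Each of its row sums is $d-1$ times the corresponding column weight, which gives $c$.
\end{IEEEproof}

Note that $c$ does not depend on $N$.

\section{Bound on the Second Eigenvalue}

Fix an orbit $\cP$. Setting $\tau=0$ defines a homomorphism $\lambda\mapsto\lambda_0$ from $\Lambda$ to $\Gamma$. Let $\Lambda$ act on $\cP\times\Gamma$ by $\lambda(z,g)=(\lambda z,\lambda_0g)$.

\begin{lemma}
\label{lem:generation}
This action is transitive. There is an absolute constant $L\geq1$ such that every element of $\Lambda$ acts as a product of at most $L$ block-elementary matrices.
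\end{lemma}

\begin{IEEEproof}
Put $\bar\cD=\cD/(\tau^{2N}-1)$. The action factors through the ring map $\cD\to\bar\cD\times\cD/(\tau)$. This map is onto, since $\tau^{2N}\mapsto(1,0)$. Hence block-elementary matrices can be chosen independently in the two factors, and the image of $\Lambda$ is $G\times\Gamma$, where $G$ is generated by the block-elementary matrices over $\bar\cD$. Transitivity follows.

Let $Z=\ff_r[\tau^2]/(\tau^{2N}-1)$, a central subring of $\bar\cD$. By the normal basis theorem for $\ee/\ff$, the field $\ee$ is a free $Z$-module of rank two. The ring $\bar\cD$ acts faithfully on it, by linear independence of field automorphisms. Both $\bar\cD$ and $\Mat_2(Z)$ have dimension $4N$ over $\ff_r$, so they are isomorphic. Thus $G\subseteq\SL_{30}(Z)$.

Over a finite commutative ring, Gaussian elimination writes any matrix in $\SL_b$ as a product of $O(b^2)$ ordinary elementary matrices. Indeed, the ring is a product of local rings, and a pivot can be made a unit by at most $b-1$ row additions, with coefficients chosen separately in each factor. Each ordinary elementary matrix is a product of at most four block-elementary ones. We apply this to $\SL_{30}(Z)$ and to $\Gamma$.
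\end{IEEEproof}

\begin{theorem}
\label{thm:spectral}
On functions with mean zero, $T$ has norm at most $400L^2d^{-5/2}$.
\end{theorem}

\begin{IEEEproof}
All inner products are taken with respect to uniform probability measures. Let $f$ be a real function on $\cP$ with mean zero and norm one, and put $\beta=\langle Tf,f\rangle$. It suffices to bound $|\beta|$.

Let $\pi$ be the permutation representation of $\Lambda$ on complex functions on $\cP\times\Gamma$. The function $F(z,g)=f(g^{-1}z)$ has mean zero and norm one, and it is fixed by $\Gamma$. With $w=e_{12}(\tau I)$, the definition of $\cN$ gives
\[
\beta=\langle\pi(w)F,F\rangle\;.
\]

Fix a subfield $\ff'\subset\Mat_5(\ff)$ with $d^5$ elements that contains the scalars. Let $P_{ij}$ be the orthogonal projection onto the vectors fixed by the group $\{e_{ij}(C\tau):C\in\ff'\}$. By~(\ref{eq:conj}),
\[
\|P_{12}F\|^2=d^{-5}+(1-d^{-5})\beta\;.
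\]
Therefore
\begin{equation}
-2d^{-5}\le\beta\le\|P_{12}F\|^2\le\beta+2d^{-5}\;.
\label{eq:P12}
\end{equation}
Let $P^{\rm col}_j$ be the projection onto the vectors fixed by all $e_{ij}(X)$ with $i\ne j$ and $X\in\cS$. Define $P^{\rm row}_i$ in the same way, with $i$ fixed and $j$ varying. We first show that
\begin{equation}
\beta\le\|P_3^{\rm col}F\|^2+2d^{-5/2}\;.
\label{eq:col}
\end{equation}

The matrices $e_{13}(X_1)e_{23}(X_2)$ form an abelian group isomorphic to $\cS^2$. Its eigenspaces are indexed by pairs $(\chi_1,\chi_2)$ of characters of $\cS$. Let $\ord\chi$ be the least $j$ such that $\chi$ is nontrivial on $\Mat_5(\ff)\tau^j$, with $\ord\chi=\infty$ for the trivial character. A nontrivial pair has \emph{type~1} if $\ord\chi_1\le\ord\chi_2$, and \emph{type~2} otherwise. Accordingly, write
\[
F=F_0+F_1+F_2\;,\qquad F_0=P_3^{\rm col}F\;.
\]

For $C\in\ff'$, the operator $\pi(e_{21}(C))$ permutes the eigenspaces. It keeps $\chi_2$ and replaces $\chi_1$ by $X\mapsto\chi_1(X)\chi_2(-CX)$. If $C\ne0$, this sends type~2 to type~1. The $d^5$ translates of the set of type~2 pairs are thus pairwise disjoint. Since $F$ is fixed by $e_{21}(C)$, its components on these translates have equal norms. Hence $\|F_2\|^2\le d^{-5}$.

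The operator $\pi(w)$ keeps $\chi_1$ and replaces $\chi_2$ by $X\mapsto\chi_2(X)\chi_1(-\tau X)$. Since $F$ is fixed by $\Gamma$, every pair occurring in $F$ has $\ord\chi_1\ge1$. If such a pair has type~1, then the new second character has order $\ord\chi_1-1$, and the new pair has type~2. Consequently,
\[
\beta=\langle\pi(w)F_0,F_0\rangle+\langle\pi(w)F_1,F_2\rangle+\langle\pi(w)F_2,F\rangle\;,
\]
and~(\ref{eq:col}) follows.

The same argument applies to the matrices $e_{31}(X_1)e_{32}(X_2)$. The roles of $\chi_1$ and $\chi_2$ are exchanged, and $C$ and $\tau$ multiply on the right. So~(\ref{eq:col}) also holds for $P_3^{\rm row}$.

Up to sign, every block permutation matrix lies in $\Gamma$. Therefore none of $\|P_{ij}F\|$, $\|P_j^{\rm col}F\|$, $\|P_i^{\rm row}F\|$ depends on its indices. The range of $P_j^{\rm col}$ is contained in that of $P_{ij}$. By~(\ref{eq:P12}) and~(\ref{eq:col}),
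\[
\|P_{ij}F-P_j^{\rm col}F\|^2=\|P_{12}F\|^2-\|P_3^{\rm col}F\|^2\le\delta^2\;,
\]
where $\delta=2d^{-5/4}$. Likewise $\|P_{ij}F-P_i^{\rm row}F\|\le\delta$. Now follow the two chains
\begin{gather*}
P_{12},\;P_2^{\rm col},\;P_{32},\;P_3^{\rm row},\;P_{31},\;P_1^{\rm col}\;;\\
P_{12},\;P_1^{\rm row},\;P_{13},\;P_3^{\rm col}\;.
\end{gather*}
They show that each $P_j^{\rm col}F$ is within $5\delta$ of $P_{12}F$. Hence a block-elementary matrix moves $P_{12}F$ by at most $10\delta$. By Lemma~\ref{lem:generation}, every element of $\Lambda$ moves it by at most $10L\delta$.

The action is transitive and $P_{12}F$ has mean zero, so its average over the finite group $\pi(\Lambda)$ is zero. Thus $\|P_{12}F\|\le10L\delta$, and~(\ref{eq:P12}) completes the proof.
\end{IEEEproof}

\section{Bound on the Rate}

We call the sets $\{u\}\times\ee^{15}$ the \emph{fibres} of $\cX$. Our first aim is to extend any function on one fibre to a function on $\cX$ that has low degree on every line, with a degree bound independent of $N$.

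Let $U$ be a $15\times30$ matrix of indeterminates, and let $Y$ be a column of $15$ further indeterminates. Over $K[U,\Delta(U)^{-1}]$ there are unique $15\times15$ matrices $A_1,A_2$ with
\begin{equation}
U=A_1U^{(r)}+A_2U^{(d)}\;,
\label{eq:A}
\end{equation}
because the matrix of this linear system has determinant $\Delta(U)^r$. Put $\phi(y)=A_1y^{(r)}+A_2y^{(d)}$, let $\phi^N$ be the $N$-th iterate of $\phi$, and define
\[
\cO=K[U,\Delta(U)^{-1},Y]\,/\,(\phi^N(Y)-Y)\;.
\]
At $U=u\in\cU$ we have $A_1=0$ and $A_2=I$, so $\phi^N(v)=v$ for all $v\in\ee^{15}$. Every element of $\cO$ can therefore be evaluated at every point of $\cX$.

We now study $\cO$ near a line. Let $s$ be an indeterminate and let $\eps$ be a $15\times30$ matrix of indeterminates. For $g=\sum_jg_j(s)\eps^j\in K[s][[\eps]]$, where $j$ runs over multi-indices, put
\[
D(g)=\sup_j\,(\deg g_j-3r|j|)\;.
\]
For a matrix, take the maximum over its entries. We have $D(g+g')\le\max\{D(g),D(g')\}$ and $D(gg')\le D(g)+D(g')$. Upper bounds on $D$ are preserved by $\eps$-adic limits.

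\begin{lemma}
\label{lem:taylor}
Let $(u,v)\in\cX$ and $M\tau\in\cN$, and put $\iota(x)=x+sMx^{(1/r)}$. There is a $K$-algebra homomorphism $\theta:\cO\to K[s][[\eps]]$ such that
\[
\theta(U)=\iota(u)+\eps\;,\quad\theta(Y)|_{\eps=0}=\iota(v)\;,\quad D(\theta(Y))\le1\;.
\]
\end{lemma}

\begin{IEEEproof}
Write $\bar M=M^{(r)}$. Define additive maps, applied to matrices column by column, by
\begin{align*}
\phi_s(y)&=y^{(d)}+(s-s^d)My^{(r)}\;,\\
\Psi(y)&=\begin{pmatrix}y^{(r)}-s^r\bar My^{(d)}\\y^{(d)}-s^dMy^{(r)}\end{pmatrix}.
\end{align*}
For $x\in K^{15}$ we have $\iota(x)^{(r)}=x^{(r)}+s^r\bar Mx$ and $\iota(x)^{(d)}=x^{(d)}+s^dMx^{(r)}$. Hence, by~(\ref{eq:nil}),
\begin{equation}
\begin{split}
\phi_s(\iota(x))&=\iota(x^{(d)})\;,\\
\Psi(\iota(x))&=\begin{pmatrix}x^{(r)}+s^r\bar M(x-x^{(d)})\\x^{(d)}\end{pmatrix}.
\end{split}
\label{eq:online}
\end{equation}
Also, since $d=r^2$ and $r\ge2$, for every $t\ge2r$ we have
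\begin{equation}
D(y)\le-t\;\Longrightarrow\;D(\phi_s(y)),\,D(\Psi(y))\le d-rt\le-t\;.
\label{eq:small}
\end{equation}

Set $\theta(U)=\iota(u)+\eps$. As $u^{(1/r)}=u^{(r)}$,
\[
\Delta(\iota(u))=\det\begin{pmatrix}I&sM\\s^r\bar M&I\end{pmatrix}\Delta(u)=\Delta(u)\;.
\]
Thus $\Delta(\theta(U))$ is a unit, and $\theta$ is defined on $K[U,\Delta(U)^{-1}]$.

Next we find the image of $\phi$. By~(\ref{eq:online}), $\phi_s$ fixes $\iota(u)$, and $\Psi(\iota(u))$ is a constant invertible matrix. Put
\[
C=(\eps-\phi_s(\eps))\,\big(\Psi(\iota(u))+\Psi(\eps)\big)^{-1}\;.
\]
Expanding the inverse as a geometric series and using~(\ref{eq:small}) with $t=3r$, we see that $D(C)\le-3r$ and $C|_{\eps=0}=0$. The map $\phi_s+C\Psi$ fixes $\theta(U)$, and it is a linear function of $y^{(r)}$ and $y^{(d)}$. By uniqueness in~(\ref{eq:A}), it is the image of $\phi$ under $\theta$.

It remains to find a fixed point of the $N$-th iterate of this map. Put $v_i=v^{(d^i)}$ for $i\in\zz_N$. By~(\ref{eq:online}), the map sends $\iota(v_i)+\zeta_i$ to $\iota(v_{i+1})+\zeta_{i+1}$ for all $i$ exactly when
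\begin{equation}
\zeta_{i+1}=\phi_s(\zeta_i)+C\Psi(\zeta_i)+C\Psi(\iota(v_i))\quad(i\in\zz_N)\;.
\label{eq:fixed}
\end{equation}
We solve this system by iteration, starting with all $\zeta_i=0$. Every iterate vanishes at $\eps=0$. Each step multiplies the $\eps$-adic order of the difference of consecutive iterates by at least $r$, so the iteration converges.

By~(\ref{eq:online}), the last term of~(\ref{eq:fixed}) has $D\le-3r+r=-2r$. Together with~(\ref{eq:small}), this shows that the bounds $D(\zeta_i)\le-2r$ hold at every step, and hence in the limit. Set $\theta(Y)=\iota(v)+\zeta_0$.
\end{IEEEproof}

Put $\kappa=450(3r+1)$. Let $\cF$ be the space of functions $F:\cX\to K$ such that, for all $z$ and $\nu$, the map $s\mapsto F(z+s\nu z)$ on $\ff$ is given by a polynomial of degree at most $\kappa$.

\begin{lemma}
\label{lem:extend}
Every $K$-valued function on a fibre is the restriction of an element of $\cF$.
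\end{lemma}

\begin{IEEEproof}
Let $\psi$ be a function on the fibre over $u_0$. Choose a polynomial $G\in K[Y]$ that takes the values $\psi$ on $\ee^{15}$, and let $e$ bound the degree needed to interpolate any function on this finite set. Fix a power $P>e$ of $p$, and replace $G$ by a polynomial of degree at most $e$ that takes the values $\psi^P$.

The ring $\cO$ is generated by its $p$-th powers and the entries of $U$. Indeed, $K$ is perfect, $\Delta^{-1}=\Delta^{p-1}(\Delta^{-1})^p$, and $Y=\phi^N(Y)$ is a polynomial in $U$, $\Delta^{-1}$ and $Y^{(r)}$. By iteration, $\cO$ is generated by its $P$-th powers and the entries of $U$. We can therefore write
\begin{equation}
G=\sum_{j\in\{0,\dots,P-1\}^{450}}(U-u_0)^j\,G_j^P\;,\qquad G_j\in\cO\;.
\label{eq:cartier}
\end{equation}
Let $F$ be the function on $\cX$ given by $G_0$. On the fibre over $u_0$ we have $F^P=\psi^P$, so $F=\psi$ there.

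Fix $z=(u,v)$ and $\nu$, and take $\theta$ from Lemma~\ref{lem:taylor}. Put $g_j(s)=\theta(G_j)|_{\eps=0}$. Then $F(z+s\nu z)=g_0(s)$ for $s\in\ff$. Write $\theta(G)=\sum_jt_j(s)\eps^j$. Since $D(\theta(Y))\le1$, we have $\deg t_j\le e+3r|j|$.

Apply $\theta$ to~(\ref{eq:cartier}) and reduce modulo the $P$-th powers of the entries of $\eps$. With both sums over $\{0,\dots,P-1\}^{450}$, we obtain
\[
\sum_jt_j(s)\,\eps^j=\sum_j(\iota(u)-u_0+\eps)^j\,g_j(s)^P\;.
\]
Both sides have degree less than $P$ in each entry of $\eps$, so this is an identity of polynomials. Substituting $\eps=u_0-\iota(u)$ gives
\[
g_0(s)^P=\sum_jt_j(s)\,(u_0-\iota(u))^j\;.
\]
The entries of $\iota(u)$ have degree at most one, and $|j|\le450(P-1)$. Hence $P\deg g_0\le e+\kappa(P-1)<P(\kappa+1)$, and $\deg g_0\le\kappa$.
\end{IEEEproof}

We now multiply these functions by monomials, chosen as in~\cite{GKS}, and lift them to characteristic $q$.

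\begin{theorem}
\label{thm:rate}
Let $\code^*$ be the set of words $\cX\times\ff\to\zz_q$ whose sum over every check is zero. Then
\[
\log_q|\code^*|\ge(1-\eta)\,|\cX\times\ff|\;,\qquad\eta=C_0d^{-\alpha_0}\;,
\]
where $C_0,\alpha_0>0$ depend only on $q$.
\end{theorem}

\begin{IEEEproof}
Let $n_0=d^{15N}$ be the size of a fibre. For each fibre, the determinant of the restrictions of $n_0$ functions is a polynomial on $\cF^{n_0}$, and it is nonzero by Lemma~\ref{lem:extend}. Since $K$ is infinite, some $F_1,\dots,F_{n_0}\in\cF$ restrict to a basis on all fibres simultaneously. Let $K_0\supseteq\ff$ be a finite field containing the coefficients of their polynomials on all lines.

For $((u,v),x)\in\cX\times\ff$, let $\xi=(\xi_1,\dots,\xi_{451})$ list the entries of $u$ followed by $x$. Each $\xi_l$ has degree at most two on every check. The functions
\begin{equation}
\xi^aF_i\;,\qquad a\in\{0,\dots,d-1\}^{451},\quad1\le i\le n_0\;,
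\label{eq:span}
\end{equation}
span the space of all functions $\cX\times\ff\to K_0$.

Let $\mathfrak G$ be the Galois ring of characteristic $q$ with residue field $K_0$. For $y\in K_0$, put $[y]=\tilde y^{\,q}$, where $\tilde y\in\mathfrak G$ is a lift of $y$. This does not depend on the lift. Each $s\in\ff$ has a unique lift $\hat s$ with $\hat s^d=\hat s$. Since $q$ divides $d$, the sum $\sum_{s\in\ff}\hat s^e$ vanishes unless $e$ is a positive multiple of $d-1$.

Let $B$ be the least power of $p$ exceeding $3000q$. Call an integer $j$ \emph{admissible} if $\kappa\le B^j\le d/B$. Call $a$ \emph{good} if, for some admissible $j$, the digit of $B^j$ is zero in the base-$B$ expansion of every $a_l$. We claim that, for good $a$, the word $[\xi^aF_i]$ sums to zero over every check.

Write $a=a'+B^{j+1}a''$ with $0\le a'_l<B^j$. As we are in characteristic $p$, the restriction of $\xi^aF_i$ to a check has the form $g_1(s)\,g_2(s^{B^{j+1}})$, where
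\[
\deg g_1\le903B^j\;,\qquad\deg g_1+B^{j+1}\deg g_2\le903d\;.
\]
Lift $g_1,g_2$ to polynomials $\tilde g_1,\tilde g_2$ over $\mathfrak G$ of the same degrees. On the check, our word equals $\tilde g_1(\hat s)^q\,\tilde g_2(\hat s^{B^{j+1}})^q$. Each exponent $e$ of $\hat s$ in this product satisfies $e\le903qd$, and $e\equiv e'\pmod{B^{j+1}}$ for some $0\le e'\le903qB^j$.

Suppose that $e=\ell(d-1)$ with $\ell\ge1$. Then $\ell\le1806q$. Since $B^{j+1}$ divides $d$, it divides $e'+\ell$. This is impossible, because $0<e'+\ell\le2709qB^j<B^{j+1}$. The claim follows.

The number $J$ of admissible integers is at least $\log_B(d/\kappa)-2$. The number of $a$ that are not good is $d^{451}(1-B^{-451})^J$. By~(\ref{eq:U}), the functions~(\ref{eq:span}) with $a$ good span a subspace of codimension at most
\[
4(1-B^{-451})^J\,|\cX\times\ff|\;.
\]
Since $d/\kappa\ge\sqrt d/1800$, this is at most $\eta|\cX\times\ff|$ for suitable $C_0$ and $\alpha_0$.

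Modulo $p$, the word $[\xi^aF_i]$ is $(\xi^aF_i)^q$, and taking $q$-th powers preserves linear independence over $K_0$. Words that are independent modulo $p$ generate a free $\mathfrak G$-module. Hence the checks have at least $|\mathfrak G|^{(1-\eta)|\cX\times\ff|}$ solutions over $\mathfrak G$. Finally, $\mathfrak G$ is a free $\zz_q$-module, of rank $b$ say, so the number of these solutions is $|\code^*|^b$.
\end{IEEEproof}

\section{Codes Meeting the Eigenvalue Bound}

We can now prove the main result.

\begin{theorem}
\label{thm:main}
Let $q$ be a power of a prime $p$. There are $\alpha>0$ and $d_0$, depending only on $q$, with the following property. For every $d=p^{2j}\ge d_0$ there is an integer $c$ such that, for infinitely many $n$, there is a connected $(c,d)$-regular matrix $\cH$ over $\zz_q$ with $n$ columns, distinct rows and entries $0,\pm1$, for which:
\begin{enumerate}
\item the code has rate at least $1-d^{-\alpha}$;
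\item $\lambda_2=cd/(d-1)$, and hence $W(\cH)=n/d$;
\item with $q$-ary PSK over the AWGN channel,
\[
d^2_{\min,q}=d_E^2=4\sin^2(\pi/q)\cdot\frac nd\;.
\]
\end{enumerate}
For fixed $q$ and $d$, these matrices can be constructed in time polynomial in $n$.
\end{theorem}

\begin{IEEEproof}
Take $d\ge q^2$ so large that $400L^2d^{-5/2}\le(d-1)^{-2}$, and let $N$ be even.

We first choose an orbit. The code $\code^*$ is the direct sum of the kernels of the matrices $\cH_\cP$. By Theorem~\ref{thm:rate} and Markov's inequality, at least half of the points lie in orbits whose kernel has rate at least $1-2\eta$.

Given a point $(u,v)$, let $x$ be the sixth entry of $v$. Using the matrices $e_{12}(X)$, we can add to the first entry of $v$ any $\ff_r$-linear combination of $x,x^d,\dots,x^{d^{N/2-1}}$. These elements are dependent for at most $r^{N/2}d^{N/2-1}<d^N/2$ values of $x$. So more than half of the points lie in orbits of size at least $r^{N/2}$.

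Choose an orbit $\cP$ with both properties. Then $n=d|\cP|$ tends to infinity with $N$. Since $|\cX|$ is polynomial in $r^{N/2}$, such an orbit can be found in polynomial time by listing the orbits and computing the sizes of their kernels.

A polynomial in $\cQ$ has either no root or two roots in $\ff$. Thus every check meets $\cP\times\{0\}$ in zero or two positions. In each row of $\cH_\cP$ that meets this set, change one of the two entries there to $-1$. Call the result $\cH$.

A word in the kernel of $\cH_\cP$ that vanishes on $\cP\times\{0\}$ is also in the kernel of $\cH$. So the rate is at least $1-2\eta-1/d$. For large $d$, this gives part~1 with $\alpha=\frac12\min\{\alpha_0,1\}$.

The matrices $\cH$ and $\cH_\cP$ have the same support. By Lemma~\ref{lem:quad} and Theorem~\ref{thm:spectral}, the second largest eigenvalue of $T\otimes T'$ is $(d-1)^{-2}$. Lemma~\ref{lem:gram} gives $\lambda_2=c+c/(d-1)<\lambda_1$. Hence $\cH$ is connected, and
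\[
W(\cH)=n\cdot\frac{2-d/(d-1)}{d-d/(d-1)}=\frac nd\;.
\]

The indicator of $\cP\times\{0\}$ is a codeword with $n/d$ entries equal to one. Together with Lemma~\ref{lem:bound}, this yields
\[
4\sin^2(\pi/q)\,\frac nd\le d^2_{\min,q}\le d_E^2\le|1-\omega|^2\,\frac nd\;,
\]
and the two outer terms are equal.
\end{IEEEproof}

By Lemma~\ref{lem:ceiling}, the value $n/d$ is asymptotically within a factor $1-1/d$ of the largest value that $W$ can take at row weight $d$. The coordinate $h(s)$ serves only to produce a codeword that attains the bound. The rate and the expansion come from the lines.

\begin{corollary}
For the codes of Theorem~\ref{thm:main}, the LP receiver returns the transmitted codeword whenever the noise vector has Euclidean norm less than $d_E/2$. If the noise variance $\sigma^2$ per real dimension satisfies $\rho:=\sin^2(\pi/q)/(2d\sigma^2)>1$, then the codeword error rate is at most $\exp(-n(\rho-1-\ln\rho))$.
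\end{corollary}

\begin{IEEEproof}
Subtracting a codeword permutes the pseudocodewords and rotates the coordinates of the noise. We may thus assume that the received symbols are $y_i=1+e_i$. The LP cost of a nonzero pseudocodeword, relative to that of the zero codeword, is a positive multiple of
\[
\sum_{i,k}f_i(k)\big(|y_i-\omega^k|^2-|y_i-1|^2\big)=S+2\operatorname{Re}\sum_i\bar e_ib_i\;.
\]
This is at least $S-2\|e\|\sqrt V$, which is positive for $\|e\|<d_{\min,q}/2=d_E/2$. An error therefore requires $\|e\|^2/\sigma^2\ge2n\rho$. The second claim is the Chernoff bound for a chi-squared variable with $2n$ degrees of freedom.
\end{IEEEproof}

\begin{example}
For $q=2$, the minimum AWGN pseudoweight and the minimum Hamming distance both equal $n/d$. The bounds of~\cite{Tanner} and~\cite{VK-lower} are thus attained by asymptotically good LDPC codes of rate arbitrarily close to one. The AWGN pseudocodeword redundancy of these codes is at most $cn/d$. For most codes of a given rate it is infinite~\cite{ZSF}.
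\end{example}

\begin{example}
For $q=3$, we obtain $d^2_{\min,3}=3n/d$. The ternary bound of~\cite{SF} holds with equality.
\end{example}

\begin{example}
For $q=4$, we obtain $d^2_{\min,4}=d_E^2=2n/d$. The quaternary bound of~\cite{SF} gives $n/d$, and Lemma~\ref{lem:bound} supplies the remaining factor of two.
\end{example}

\section{Comparison with the Linear-Programming Bound}

The second bound in~\cite{SF}, which also extends one from~\cite{VK-lower}, reads $d^2_{\min,q}\ge4\sin^4(\pi/q)\,W'(\cH)$, where
\[
W'(\cH)=\Big(\max_{y\in\cK_1}\sum_{i\in\cI}y_{(i,i)}\Big)^{-1}\;.
\]
Here $\cK_1$ is the set of nonnegative $n\times n$ arrays with total sum one whose rows and columns all satisfy~(\ref{eq:cone}). The canonical completion of~\cite{VK-cover} shows that this bound is sublinear for fixed degrees, however many of the rows are redundant.

\begin{theorem}
If $\cH$ is connected and $(c,d)$-regular with $c\ge2$ and $d\ge3$, then $W'(\cH)\le3c\,n^\gamma$, where $\gamma=\log c/\log(c(d-1))<1$.
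\end{theorem}

\begin{IEEEproof}
Let $t(i,i')$ be half the distance between columns $i$ and $i'$ in the Tanner graph. Take $y_{(i,i')}$ proportional to $(d-1)^{-t(i,i')}$. For fixed $i$, the values $t(i,i')$ on one check differ by at most one, so $y\in\cK_1$. Hence
\[
W'(\cH)\le\frac1n\sum_{i,i'}(d-1)^{-t(i,i')}\;.
\]
For each $i$, at most $(c(d-1))^t$ columns have $t(i,i')=t$. Let $t_0$ be the least integer with $(c(d-1))^{t_0}\ge n$. The right-hand side is then at most
\[
\sum_{t=0}^{t_0}c^t+n(d-1)^{-t_0}\le3c^{t_0}\le3c\,n^\gamma\;.
\]
\end{IEEEproof}

Thus, of the two bounds in~\cite{SF}, only the eigenvalue bound can grow linearly for regular LDPC codes with $c\ge2$ and $d\ge3$.

\begin{thebibliography}{99}

\bibitem{Anderson}
G.~W. Anderson, ``$t$-motives,'' \emph{Duke Math. J.}, vol.~53, 1986.

\bibitem{DLZ}
I.~Dinur, S.~Liu, and R.~Y. Zhang, ``New codes on high dimensional expanders,'' in \emph{Proc. Computational Complexity Conference}, 2025.

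\bibitem{FKV}
J.~Feldman, R.~Koetter, and P.~O. Vontobel, ``The benefit of thresholding in LP decoding of LDPC codes,'' arXiv:cs/0508014, 2005.

\bibitem{FWK}
J.~Feldman, M.~J. Wainwright, and D.~R. Karger, ``Using linear programming to decode binary linear codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~51, 2005.

\bibitem{FengLi}
K.~Feng and W.-C.~W. Li, ``Spectra of hypergraphs and applications,'' \emph{J. Number Theory}, vol.~60, 1996.

\bibitem{FSBG}
M.~F. Flanagan, V.~Skachek, E.~Byrne, and M.~Greferath, ``Linear-programming decoding of nonbinary linear codes,'' arXiv:0804.4384, 2008.

\bibitem{FKKR}
G.~D. Forney, Jr., R.~Koetter, F.~R. Kschischang, and A.~Reznik, ``On the effective weights of pseudocodewords for codes defined on graphs with cycles,'' in \emph{Codes, Systems, and Graphical Models}. Springer, 2001.

\bibitem{GKS}
A.~Guo, S.~Kopparty, and M.~Sudan, ``New affine-invariant codes from lifting,'' in \emph{Proc. Innovations in Theoretical Computer Science}, 2013.

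\bibitem{Kassabov}
M.~Kassabov, ``Universal lattices and unbounded rank expanders,'' \emph{Invent. Math.}, vol.~170, 2007.

\bibitem{Keeler}
D.~S. Keeler, ``Fujita's conjecture and Frobenius amplitude,'' \emph{Amer. J. Math.}, vol.~130, 2008.

\bibitem{KSR}
C.~A. Kelley, D.~Sridhara, and J.~Rosenthal, ``Pseudocodeword weights for non-binary LDPC codes,'' arXiv:cs/0605118, 2006.

\bibitem{KT}
S.~Kopparty and I.~Tamo, ``Algebraic expander codes,'' arXiv:2603.24788, 2026.

\bibitem{Li}
A.~Li, ``Good multiplicative locally testable codes from coset complexes over matrix algebras,'' arXiv:2612.16305, 2026.

\bibitem{Mao}
S.~Mao, ``Abelian Cayley high-dimensional expanders with polylogarithmic degree,'' arXiv:2609.08937, 2026.

\bibitem{MB}
L.~Moret-Bailly, ``Familles de courbes et de vari\'et\'es ab\'eliennes sur $\mathbb P^1$,'' \emph{Ast\'erisque}, vol.~86, 1981.

\bibitem{Shalom}
Y.~Shalom, ``Bounded generation and Kazhdan's property (T),'' \emph{Publ. Math. IH\'ES}, vol.~90, 1999.

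\bibitem{SF}
V.~Skachek and M.~F. Flanagan, ``Lower bounds on the minimum pseudodistance for linear codes with $q$-ary PSK modulation over AWGN,'' arXiv:0803.3777, 2008.

\bibitem{SV}
R.~Smarandache and P.~O. Vontobel, ``Pseudo-codeword analysis of Tanner graphs from projective and Euclidean planes,'' arXiv:cs/0602089, 2006.

\bibitem{Tanner}
R.~M. Tanner, ``Minimum-distance bounds by graph analysis,'' \emph{IEEE Trans. Inform. Theory}, vol.~47, 2001.

\bibitem{VK-lower}
P.~O. Vontobel and R.~Koetter, ``Lower bounds on the minimum pseudo-weight of linear codes,'' in \emph{Proc. IEEE Int. Symp. Inform. Theory}, 2004.

\bibitem{VK-cover}
P.~O. Vontobel and R.~Koetter, ``Graph-cover decoding and finite-length analysis of message-passing iterative decoding of LDPC codes,'' arXiv:cs/0512078, 2005.

\bibitem{ZSF}
J.~Zumbr\"agel, V.~Skachek, and M.~F. Flanagan, ``On the pseudocodeword redundancy of binary linear codes,'' arXiv:1103.3641, 2011.

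\end{thebibliography}

\end{document}
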